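# Littlestone Dimension and Optimal Competitive Ratios in Online Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central algorithmic consequence of the $\epsilon$-net theorem is that set cover can be approximated within $O(\log \mathrm{OPT})$ when the VC dimension is bounded, however large the set system is. We look for the corresponding statement when elements arrive online and purchases are final. The classical competitive ratio $O(\log m\log n)$ grows with the numbers of sets and elements, and bounded VC dimension does not remove the dependence on size.

We show that bounded *Littlestone dimension* does. If a family has Littlestone dimension $d$ and its dual has Littlestone dimension $d^*$, then there is a deterministic algorithm with competitive ratio $O(d\,d^*\log^2\mathrm{OPT})$, even if the family is infinite. This is tight in all three parameters. The optimal fractional ratio is $\Theta(d\log \mathrm{OPT})$. We also characterize online learnability in terms of competitive ratios, prove a dichotomy for all VC classes, and extend the method to load balancing.

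## 1 Introduction

A facility that has been built cannot be returned when the next customer needs a different one. Competitive analysis measures the price of making such purchases before the demand is known, and online set cover is one of its basic problems. The general guarantees for this problem come from counting: they are logarithmic in the number of options and in the number of possible demands. They say nothing when these numbers are infinite, as happens when points of the plane arrive one by one and must be covered by lines.

In learning theory, bounds based on counting have been replaced by bounds based on dimension. For adaptive environments, Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev [ABD+21] showed that the Littlestone dimension governs both adversarial sampling and optimal regret. They also asked about the algorithmic consequences of their laws of large numbers. This paper carries out the same replacement for competitive ratios.

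### 1.1 The Online Covering Model

A family $\mathcal E$ of subsets of a domain $X$ is known in advance. Both may be infinite. In each round:

- The adversary, who has seen all earlier purchases, presents a *request* $x\in\bigcup\mathcal E$.
- The algorithm buys finitely many sets, possibly none, so that it owns a set containing $x$.

The adversary decides when to stop. The algorithm pays one unit per set, and $\mathrm{OPT}$ is the least number of sets that cover all the requests. For a nondecreasing function $\rho$, an algorithm is *$\rho(\mathrm{OPT})$-competitive* if it always pays at most $\rho(\mathrm{OPT})\cdot \mathrm{OPT}$. A *fractional* algorithm may buy sets in arbitrary nonnegative amounts, and the sets containing each request must have total amount at least 1.

Logarithms are base 2. In asymptotic bounds, $\log z$ means $\log\max\{z,2\}$.

**Question (Main Question).** *Which families have a competitive ratio that depends only on $\mathrm{OPT}$, and how small can it be?*

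**The Offline Picture.** Offline, the VC dimension is the relevant parameter. Reweighting combined with $\epsilon$-nets gives an efficient $O(v^*\log\mathrm{OPT})$-approximation, where $v^*$ is the VC dimension of the dual family [Cla93, BG95, ERS05]. This fails online. Suppose that the requests are intervals of $\{1,\dots,m\}$ and the algorithm buys points to hit them. Binary search then forces $\Omega(\log m)$ purchases while $\mathrm{OPT}=1$ [ES14]. We will see that excluding binary search of this kind is enough to obtain a ratio polylogarithmic in $\mathrm{OPT}$.

## 2 Main Results

### 2.1 Online Set Cover

Learning treats a set and its complement alike, but covering does not: adding $X$ to a family makes covering trivial. To compare the two, we let a request contain one positive and one negative example, and we allow some sets to be unavailable. Define the following family over $X\times X$:
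$$\mathrm{sep}(\mathcal E)=\{E\times (X\setminus E):E\in\mathcal E\}.$$

**Theorem 2.1 (Qualitative Characterization).** *For a family $\mathcal E$, the following are equivalent.*

1. *$\mathcal E$ has finite Littlestone dimension.*
2. *There is a function $\rho$ such that, for every $\mathcal F\subseteq\mathcal E$, the family $\mathrm{sep}(\mathcal F)$ has a deterministic $\rho(\mathrm{OPT})$-competitive algorithm.*
3. *Statement 2 holds with $\rho(\mathrm{OPT})=O(\log^2\mathrm{OPT})$.*

By [Lit88, BPS09, ABD+21], these statements are also equivalent to online learnability and to the adversarial uniform law of large numbers.

Our main theorem is quantitative and concerns ordinary set cover. The *dual family* $\mathcal E^*$ has domain $\mathcal E$ and consists of the sets $\{E\in\mathcal E:x\in E\}$ for $x\in X$. Its Littlestone dimension is finite exactly when that of $\mathcal E$ is. Throughout, $d,d^*\ge1$ are upper bounds on $\mathrm{Ldim}(\mathcal E)$ and $\mathrm{Ldim}(\mathcal E^*)$.

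**Theorem 2.2 (Quantitative Characterization).** *Online set cover on $\mathcal E$ has a fractional algorithm with competitive ratio $O(d\log\mathrm{OPT})$, and a deterministic integral algorithm with competitive ratio*
$$O\big(d\,d^*\log^2\mathrm{OPT}\big).$$
*The constants are universal, and the algorithms do not know $\mathrm{OPT}$.*

Compare this with the ratio $O(\log m\log n)$ for $m$ sets and $n$ elements [AAABN09]. Every set system behaves as if it had $\mathrm{OPT}^{\,d}$ sets and $\mathrm{OPT}^{\,d^*}$ elements.

#### 2.1.1 Lower Bounds

None of the factors in Theorem 2.2 can be reduced.

**Theorem 2.3.** *There is a constant $C$ with the following property. Let $k\ge2$, $d\ge C\log(2d^*)$ and $d^*\ge C\log (2d)$ be positive integers. Then there is a finite family with $\mathrm{Ldim}(\mathcal E)\le d$ and $\mathrm{Ldim}(\mathcal E^*)\le d^*$ on which an adversary, keeping $\mathrm{OPT}\le k$, can force*

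1. *every deterministic integral algorithm to pay $\Omega(k\cdot d\,d^*\log^2k)$, and*
2. *every fractional algorithm to pay $\Omega(k\cdot d\log k)$.*

The purchase probabilities of a randomized algorithm form a fractional algorithm. So the second bound also holds for randomized algorithms against an oblivious adversary. We do not determine the optimal ratio in that model. Our upper bounds are information-theoretic, and we make no claim about running time.

### 2.2 Online Load Balancing

The method also applies to packing. Suppose that $N$ jobs arrive online. Each offers a finite nonempty subset of $X$, from which the algorithm picks one element. The *load* of $E\in\mathcal E$ is the number of jobs whose pick lies in $E$. For $m$ sets, the maximum load can be kept within a factor $O(\log m)$ of the optimum [ANR95, AAFPW97].

**Theorem 2.4.** *Suppose that $N$ and $\Lambda\in[1,N]$ are given, and that some offline choice has all loads at most $\Lambda$. Then a deterministic algorithm keeps all loads at $O(\Lambda\cdot d\log (N/\Lambda))$. For $\Lambda=1$ and $N\ge d^2$, this is optimal up to a constant factor.*

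### 2.3 Applications and Extensions

**Examples.** Theorem 2.2 gives ratio $O(\log^2\mathrm{OPT})$ for each of the following problems, because each has bounded ladders (Fact 5.2).

- Covering points by lines, hyperplanes or algebraic hypersurfaces of bounded degree, in bounded dimension over any field. A ladder of length $\tau$ gives $\tau-1$ linearly independent polynomials.
- Hitting the same objects by points.
- Distance-$r$ domination, for fixed $r$, in a known graph from a nowhere dense class [AA14].

**Costs.** With nonuniform costs, the ratio depends on the number of sets in the benchmark and not on the range of the costs.

**Theorem 2.5.** *For any costs $c:\mathcal E\to[1,\infty)$ and any given $k$, a deterministic algorithm pays $O(d\,d^*\log^2k)$ times the infimum cost of a cover by at most $k$ sets.*

**Keeping Few Sets.** Suppose that sets may be discarded and later bought again, and that a request must be covered only when it arrives.

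**Theorem 2.6.** *For every $k$ there is a deterministic algorithm that holds $O(d^*k\log k)$ sets at any time and has the following guarantee. If an offline solution holds at most $k$ sets at a time and makes $P$ purchases, then the algorithm makes $O(d\,d^*P\log^2k+d^*k\log k)$ purchases.*

**A Dichotomy for VC Classes.** For an individual family, instances with $\mathrm{OPT}=1$ already determine whether a ratio independent of size is possible.

**Theorem 2.7.** *Suppose that $\mathcal E^*$ has VC dimension at most $v^*$, where $v^*\ge1$. Suppose also that some fractional algorithm pays at most $R$ whenever $\mathrm{OPT}=1$. Then there is a deterministic integral algorithm with competitive ratio $O\big(v^*R^2\log^4(R\cdot\mathrm{OPT})\big)$.*

The dual of a VC class is a VC class. So every VC class either has a deterministic $O(\log^4\mathrm{OPT})$-competitive algorithm, or forces unbounded fractional cost when $\mathrm{OPT}=1$. We do not know whether the exponent 4 is optimal.

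## 3 Technical Overview

### 3.1 Upper Bounds

Suppose that $\mathrm{OPT}\le k$. One could learn the union of the $k$ optimal sets, which takes $O(kd\log k)$ mistakes [GGKM21]. But buying a new union after each mistake gives a ratio at least linear in $k$. We need each mistake to cost $O(1)$.

**Step 1: A Fractional Solution.** Multiplicative weights achieves this, but it starts from the uniform distribution on $\mathcal E$, which is the source of the factor $\log m$. The fractional covers of [ABD+21] suggest a replacement. However, they consist of online algorithms, which cannot be bought.

We put weights on the *states* of a learner whose predictions are votes among members of $\mathcal E$. Weight on a state can be bought, by buying its voters. A state that predicts the request gains weight. A state that fails to predict it creates a successor with about $1/k$ of its weight. Each optimal set is reached after $O(d)$ such moves, so its effective prior weight is $k^{-O(d)}$. We also let the weights decay, which keeps their total at $O(k)$.

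**Step 2: Rounding.** The increments of the fractional solution form an adaptively chosen stream of sets. Rounding amounts to choosing an $\epsilon$-net of this stream for the dual family. Because of the decay, it suffices to treat $k$ increments at a time, with $\epsilon\approx1/k$. This costs a factor $O(d^*\log k)$.

### 3.2 Lower Bounds

We first build a system with $k^{\Theta(d)}$ sets and $k^{\Theta(d^*)}$ elements that is hard when $\mathrm{OPT}=1$. We then duplicate its elements and split every set at random into $k$ parts. The new incidence graph has no large complete bipartite subgraph, which bounds both Littlestone dimensions. The system stays hard: to cover all copies of an element, one must buy most parts of one set or very many parts in total.

## 4 Related Work

### 4.1 Online Covering

Alon, Awerbuch, Azar, Buchbinder and Naor [AAABN09] proved the ratio $O(\log m\log n)$, and a deterministic lower bound that matches it up to doubly logarithmic factors. We follow their division into a fractional step and a rounding step (see also [BN09]). The first stage of our lower bound refines their block construction.

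Bhore, Gupta and Kumar [BGK26, Theorem 4.2] turn a $\rho$-competitive fractional algorithm into a randomized one with ratio $O(v^*\rho\log(v^*\rho\,\mathrm{OPT}))$. The general bound on $\rho$ is $O(\log m)$, so this still depends on the size of the family. Even and Smorodinsky [ES14] asked whether bounded VC dimension allows ratio $O(\log m)$. For constant $d$ and $d^*$, the family in Theorem 2.3 has size polynomial in $k$, so it rules this out for deterministic algorithms. Competition with a changing cover, with bounds that depend on size or sparsity, is studied in [BBLS23].

### 4.2 Online Learning

Several devices in Sections 7–9 come from online learning. The growth rule is that of Winnow [Lit88] and of [AAABN09]. Maintaining weighted copies of a learner, and splitting them, is a technique of Auer and Long [AL99]. The experts of [BPS09] and the fractional covers of [ABD+21] are closely related to it. Returning some weight to the initial state follows Herbster and Warmuth [HW98]. We use the learner of Hanneke, Livni and Moran [HLM21] as a black box.

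### 4.3 Nets and Stability

Lemma 6.3(i) is a deterministic, weighted form of the adversarial $\epsilon$-net theorem of [ABD+21], for which we give a direct proof. Sparse random systems without small nets go back to Komlós, Pach and Woeginger [KPW92]. Bounded ladders have been used for offline parameterized domination problems [FPST19]. We are not aware of an earlier bound on the competitive ratio of set cover in terms of Littlestone dimension.

## 5 Preliminaries

### 5.1 Littlestone Dimension

Consider a complete binary tree whose internal nodes are labelled by elements of $X$. It is *shattered* by $\mathcal E$ if, for every root-to-leaf path, some $E\in\mathcal E$ contains exactly those labels on the path at which it turns right. The largest depth of a shattered tree is $\mathrm{Ldim}(\mathcal E)$. The empty family has dimension $-1$. Joining two shattered trees under a new root gives the following fact.

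**Fact 5.1.** *Split a nonempty family of finite Littlestone dimension according to whether its sets contain a given element. Then at least one part has smaller dimension.*

A *ladder* of length $\tau$ consists of elements $x_1,\dots,x_\tau$ and sets $E_1,\dots,E_\tau\in\mathcal E$ such that $x_i\in E_j$ if and only if $i\le j$. Reversing both orders gives a ladder of the dual family.

**Fact 5.2** (Shelah, Hodges; see [ALMM19]). *A family has finite Littlestone dimension if and only if its ladders have bounded length.*

We use two more known results.

**Fact 5.3** ([HLM21]). *A nonempty family of Littlestone dimension at most $d$ has a deterministic online learner with the following properties. Before each example, it commits to a majority vote of finitely many members of the family. It makes $O(d)$ mistakes on every sequence labelled by a member of the family.*

**Fact 5.4** ($\epsilon$-net theorem [HW87, BEHW89]). *Fix a family of VC dimension at most $v$, where $v\ge1$, a finitely supported distribution on its domain, and $0<\epsilon\le1$. With probability at least $2/3$, a sample of $O((v/\epsilon)\log(2/\epsilon))$ independent points meets every set of probability at least $\epsilon$.*

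### 5.2 Notation

A *measure* is a finitely supported function $y:\mathcal E\to\mathbb R_{\ge0}$. Its mass, its cost and its coverage of $x$ are
$$|y|=\sum_Ey(E),\qquad c(y)=\sum_Ec(E)y(E),\qquad y[x]=\sum_{E\ni x}y(E).$$
For a sequence $\sigma$ of elements, $|\sigma|$ is its length and $\sigma x$ is its extension by $x$. We write $\sigma\subseteq E$ if all its entries lie in $E$.

### 5.3 Guides

Call $\sigma$ *feasible* if $\sigma\subseteq E$ for some $E\in\mathcal E$.

**Definition 5.5.** Assign a measure $g_\sigma$ to every feasible sequence $\sigma$. A feasible sequence $(x_1,\dots,x_j)$ is a *mistake sequence* if $g_{(x_1,\dots,x_{i-1})}[x_i]<1$ for all $i\le j$. For $\ell,b\ge1$, the assignment is an *$(\ell,b)$-guide* if all mistake sequences have length at most $\ell$, and $|g_\sigma|\le b$ for all $\sigma$.

**Lemma 5.6.**

1. *A nonempty family of Littlestone dimension at most $d$ has an $(O(d),2)$-guide.*
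2. *If a fractional algorithm pays at most $R$ whenever $\mathrm{OPT}=1$, then there is a $(2R,2R)$-guide.*

*Proof.* For the first part, give $\sigma$ with positive labels to the learner of Fact 5.3. Let $g_\sigma$ be twice the uniform distribution on its list of voters. If $g_\sigma[x]<1$, then fewer than half of the voters contain $x$. So the learner errs on every entry of a mistake sequence.

For the second part, let $g_\sigma$ be twice the algorithm's solution after the requests $\sigma$. Each entry of a mistake sequence makes the algorithm pay more than $1/2$. ∎

## 6 Online Set Cover

We derive the upper bounds for covering from one normalized problem.

**Definition 6.1.** Let $k\ge2$ be a power of two. Costs are *$k$-normalized* if they lie in $\{1,2,4,\dots,k\}$. Write $\mathcal E_a$ for the family of sets of cost $a$. A *$k$-schedule* for requests $x_1,x_2,\dots$ consists of collections $S_t\subseteq\mathcal E$, each of total cost at most $k$, with $x_t\in\bigcup S_t$. Its *price* is $\sum_t c(S_t\setminus S_{t-1})$, where $S_0=\emptyset$.

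In particular, a cover of cost at most $k$ gives a $k$-schedule of price at most $k$. The first lemma constructs the fractional solution. It is proved in Section 7.

**Lemma 6.2.** *Suppose that the costs are $k$-normalized and that each nonempty $\mathcal E_a$ has an $(\ell,b)$-guide. There is a deterministic procedure that maintains a measure $y$, answers each request with finitely many steps, and has the following properties.*

- *(a) At all times $c(y)\le12bk$. When the request $x$ has been answered, $y[x]\ge1$.*
- *(b) Each step outputs a measure $\Delta$ with $c(\Delta)\le3b$ and $y_{\rm new}\le y_{\rm old}+\Delta$.*
- *(c) If the requests have a $k$-schedule of price $P$, then the total number of steps is $O(P\ell\log k)$.*

The second lemma does the rounding. It is proved in Section 8.

**Lemma 6.3.** *Suppose that all costs are at least 1, and let $M\ge2$ be given. An adversary presents measures $\Delta_1,\Delta_2,\dots$ of total cost at most $M$. A deterministic algorithm can buy sets online so that, after each $\Delta_j$, they cover every $x$ with $\sum_{i\le j}\Delta_i[x]\ge1$. Its total payment is*

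- *(i) $O(d^*M\log M)$, if $\mathrm{Ldim}(\mathcal E^*)\le d^*$;*
- *(ii) $O(v^*M\log^3M)$, if $\mathcal E^*$ has VC dimension at most $v^*$ and at most $M$ measures are presented.*

**Combining the Lemmas.** Run the procedure of Lemma 6.2, and suppose that there is a $k$-schedule of price $P$. Buying the initial $y$ and every $\Delta$ gives a fractional algorithm of cost
$$O(bk+bP\ell\log k).\tag{1}$$

For the integral algorithm, divide the steps into *epochs* of $k$ steps. The first epoch starts before the first request, and each later one starts just before its first step. In each epoch, run a new copy of the algorithm of Lemma 6.3 with $M=15bk$. Give it the current $y$, and then each $\Delta$ as it is produced. These are at most $k+1$ measures, of total cost at most $M$.

By (b), the sum of the measures given so far in the epoch dominates $y$. By (a), each request is therefore covered by a set bought in the current epoch. Let $\Gamma$ be the bound of Lemma 6.3 on the payment in one epoch. By (c), the total payment is
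$$O\big(\Gamma\cdot(1+(P/k)\,\ell\log k)\big).\tag{2}$$

*Proof of Theorem 2.2.* By Lemma 5.6 we may take $\ell=O(d)$ and $b=2$, so $\Gamma=O(d^*k\log k)$. If $P\le k$, then (1) is $O(kd\log k)$ and (2) is $O(k\,d\,d^*\log^2k)$.

When a request arrives, let $k\ge2$ be the least power of two that is at least the optimum for the requests seen so far. Start a new run whenever $k$ changes, keeping earlier purchases. Every run has a $k$-schedule of price at most $k$. The bounds for the runs grow geometrically, and the last run has $k\le2\,\mathrm{OPT}$. ∎

*Proof of Theorem 2.5.* Let $k'\ge2$ be the least power of two that is at least $k$. Let $\alpha$ be the least power of two strictly larger than the infimum cost of covering the requests seen so far by at most $k$ sets. Start a new run whenever $\alpha$ changes.

Within a run, ignore sets of cost above $\alpha$. Let $\hat c(E)$ be the least power of two that is at least $\max\{1,k'c(E)/\alpha\}$. Some cover has at most $k'$ sets and cost at most $\alpha$, so its $\hat c$-cost is at most $4k'$. Passing to a subfamily increases neither Littlestone dimension, so (2) applies with parameter $4k'$. Since $c\le(\alpha/k')\hat c$, the run pays $O(\alpha\,d\,d^*\log^2k)$. Sum over the values of $\alpha$. ∎

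*Proof of Theorem 2.6.* Round $k$ up to a power of two that is at least 2, and discard all sets whenever an epoch starts. The algorithm holds at most $\Gamma=O(d^*k\log k)$ sets, and (2) bounds its purchases. ∎

*Proof of Theorem 2.7.* By Lemma 5.6 we may take $\ell=b=2R$. Lemma 6.3(ii) gives $\Gamma=O(v^*Rk\log^3(Rk))$. For $P\le k$, the bound (2) is $O(k\,v^*R^2\log^4(Rk))$. Double $k$ as in the proof of Theorem 2.2. ∎

## 7 Branching Weights

This section proves Lemma 6.2. Let $g^a$ be the guide for $\mathcal E_a$, and set $K=12k$.

### 7.1 The Procedure

A *node* is a pair $(a,\sigma)$, where $\mathcal E_a\neq\emptyset$ and $\sigma$ is a mistake sequence of $g^a$. It is a *root* if $\sigma$ is empty. It *predicts* $x$ if $g^a_\sigma[x]\ge1$.

Every node has a weight $w(a,\sigma)\ge0$, and finitely many weights are nonzero. Initially the root of cost $a$ has weight $1/(ak)$, and all other weights are zero. Put
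$$y=\sum_{a,\sigma}w(a,\sigma)\,g^a_\sigma,\qquad W=\sum_{a,\sigma}a\,w(a,\sigma).$$

> **Answering a request $x$.** While $y[x]<1$, perform the following step. All increments are computed from the weights at the start of the step.
>
> 1. *Growth.* Each node $(a,\sigma)$ that predicts $x$ receives an increment $w(a,\sigma)/a$.
> 2. *Branching.* For each other node $(a,\sigma)$ such that $\sigma x$ is feasible for $\mathcal E_a$, the node $(a,\sigma x)$ receives an increment $w(a,\sigma)/K$.
> 3. *Renewal.* The root of each cost $a$ receives an increment $1/(ak)$.
> 4. *Decay.* Add the increments to the weights, and divide all weights by $1+3/K$.
>
> The step outputs $\Delta=\sum_{a,\sigma}\delta(a,\sigma)\,g^a_\sigma$, where $\delta(a,\sigma)$ is the total increment of the node.

In the branching rule, $\sigma x$ is a mistake sequence, so $(a,\sigma x)$ is a node.

### 7.2 The Cost of a Step

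We show by induction that $W\le K$. There are at most $1+\log k\le k$ roots, so initially $W\le1$. During a step, growth adds to $W$ the amount
$$\sum_{(a,\sigma)\text{ predicts }x}w(a,\sigma)\le y[x]<1.$$
Branching adds at most $W/K\le1$, and renewal adds at most 1. After decay, $W\le(K+3)/(1+3/K)=K$.

Since $c(g^a_\sigma)\le ab$, we get $c(y)\le bK$ and $c(\Delta)\le3b$. Also $y_{\rm new}=(y_{\rm old}+\Delta)/(1+3/K)$. This proves (a) and (b), once the loops are shown to terminate.

### 7.3 The Number of Steps

For a set $E$ of cost $a$, define
$$\Phi_E=\sum_{\sigma\subseteq E}w(a,\sigma)\,K^{|\sigma|}.$$
Renewal keeps the weight of every root at least $1/(2k^2)$. All mistake sequences have length at most $\ell$. Hence, before and after every step,
$$\frac1{2k^2}\le\Phi_E\le K^{\ell+1}.\tag{3}$$

**Claim 7.1.** *In a step whose request $x$ lies in $E$, the increments increase $\Phi_E$ by at least $\Phi_E/a$.*

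*Proof.* Consider the term of a sequence $\sigma\subseteq E$. If its node predicts $x$, growth adds a $1/a$ fraction of this term. Otherwise $\sigma x\subseteq E$, so branching applies and adds
$$\frac{w(a,\sigma)}{K}\,K^{|\sigma|+1},$$
which equals the whole term. ∎

Consider $T_I$ consecutive steps, of which $T_{I,E}$ have their request in $E$. We have $1+1/a\ge e^{1/(2a)}$, and each decay multiplies $\Phi_E$ by at least $e^{-3/K}$. Put $D=\ln(2k^2K^{\ell+1})=O(\ell\log k)$. Claim 7.1 and (3) give $T_{I,E}/(2a)-3T_I/K\le D$, that is,
$$T_{I,E}\le 2D\,c(E)+\frac{c(E)\,T_I}{2k}.\tag{4}$$

Fix a $k$-schedule of price $P$, and consider the first $T$ steps of the procedure. Sum (4) over all sets $E$ and all maximal intervals of rounds during which the schedule holds $E$.

- Every step is counted at least once on the left.
- The costs $c(E)$ sum to at most $P$.
- The products $c(E)T_I$ sum to at most $kT$, because the schedule never holds sets of total cost above $k$.

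Thus $T\le2DP+T/2$, so $T\le4DP$. This proves (c). Every finite request sequence has a $k$-schedule, obtained by holding one suitable set in each round. So the loops terminate. ∎

## 8 Online Epsilon Nets

### 8.1 Proof of Lemma 6.3(i)

For $U\subseteq X$, let $\dim U$ be the Littlestone dimension of the part of $\mathcal E^*$ indexed by $U$. Say that a nonempty $U$ *favors* $E$ if $\dim(U\cap E)=\dim U$. In that case $\dim(U\setminus E)<\dim U$, by Fact 5.1.

Set $\gamma=8M$ and $\lambda=8d^*\ln\gamma$. Split each incoming measure into finitely many *items* $(E,\mu)$, each placing an amount $0<\mu\le1/\lambda$ on a single set. The algorithm keeps weights $u(U)$ on finitely many nonempty subsets of $X$, starting with weight 1 on $X$. Weight sent to the empty set is dropped. Let $Z$ be the total weight.

> **Processing an item $(E,\mu)$.** If all of $X$ is covered, do nothing. Otherwise, let $q$ be the fraction of $Z$ carried by subsets that favor $E$. The updates below are simultaneous.
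>
> - If $q\ge c(E)/\gamma$, *buy* $E$. Each $U$ that favors $E$ loses its weight, and $u(U)/\gamma$ is added to the weight of $U\setminus E$.
> - Otherwise, *skip* the item. Each $U$ that favors $E$ gains weight $\lambda\mu\,u(U)$. For each other $U$, the amount $\lambda\mu\,u(U)/\gamma$ is added to the weight of $U\cap E$.

A purchase multiplies $Z$ by at most $1-q/2\le e^{-c(E)/(2\gamma)}$. A skip multiplies it by at most
$$1+\lambda\mu q+\lambda\mu/\gamma\le e^{2\lambda\mu\,c(E)/\gamma}.$$
The products $\mu\,c(E)$ sum to at most $M=\gamma/8$. So, if $P$ is the amount paid so far,
$$Z\le e^{\lambda/4-P/(2\gamma)}.\tag{5}$$

Now let $x$ be an element that is still uncovered, and let $s_x$ be the total amount of the items so far whose sets contain $x$. Define
$$\Psi_x=\sum_{U\ni x}u(U)\,\gamma^{-\dim U}.$$
We always have $\Psi_x\le Z$, and initially $\Psi_x\ge\gamma^{-d^*}=e^{-\lambda/8}$.

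No purchase so far has decreased $\Psi_x$. Indeed, $x$ lies outside the purchased set $E$. When weight moves from $U\ni x$ to $U\setminus E$, it is divided by $\gamma$ while the dimension drops by at least one.

Skips only add weight. If the skipped set contains $x$, then $\Psi_x$ is multiplied by at least $1+\lambda\mu\ge e^{\lambda\mu/2}$. For a term whose $U$ favors $E$, this is immediate. For any other term, it follows from $x\in U\cap E$ and $\dim(U\cap E)<\dim U$.

All items containing $x$ were skipped, so $Z\ge\Psi_x\ge e^{\lambda s_x/2-\lambda/8}$. In particular, $Z>0$ whenever $q$ is needed. Comparing with (5) gives
$$\frac{\lambda s_x}{2}+\frac{P}{2\gamma}\le\frac{3\lambda}{8}.$$
So every uncovered element has $s_x\le3/4$. Moreover, $P\le\gamma\lambda$ as long as some element is uncovered. A purchase that completes the cover of $X$ costs at most $\gamma$, because $q\le1$. The total payment is at most $\gamma(\lambda+1)=O(d^*M\log M)$. ∎

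### 8.2 Proof of Lemma 6.3(ii)

First consider a single measure $z$. We claim that the elements with $z[x]\ge1$ can be covered at cost $O(v^*c(z)\log c(z))$. If $|z|<1$, there are no such elements. Otherwise, draw $s=O(v^*|z|\log|z|)$ sets from the distribution $z/|z|$. By Fact 5.4 for the dual family, they cover these elements with probability at least $2/3$. By Markov's inequality, they cost at most $2s\,c(z)/|z|$ with probability at least $1/2$. Since $|z|\le c(z)$, the claim follows.

Let $L=1+\lfloor\log M\rfloor$. Whenever all measures with indices in a dyadic interval $I=\{i2^j+1,\dots,(i+1)2^j\}$ have arrived, buy such a cover for $z=L\sum_{t\in I}\Delta_t$.

Every prefix of the indices is a disjoint union of at most $L$ dyadic intervals. An element with coverage at least 1 in the prefix has coverage at least $1/L$ in one of them, and so it is covered. Each index lies in at most $L$ completed intervals. The total payment is therefore $O(v^*L^2M\log(LM))=O(v^*M\log^3M)$. ∎

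## 9 Load Balancing

*Proof of Theorem 2.4.* Take an $(\ell,2)$-guide with $\ell=O(d)$. Keep weights $w(\sigma)$ on its mistake sequences, starting with weight 1 on the empty sequence. The *score* of $x$ is the total weight of the sequences with $g_\sigma[x]\ge1$.

For each job, pick an offered element $x$ of least score. Each $\sigma$ with $g_\sigma[x]\ge1$ then gains weight $w(\sigma)/(8\Lambda)$. Simultaneously, for each other $\sigma$ such that $\sigma x$ is feasible, $\sigma x$ gains weight $w(\sigma)/(8N)$.

Let $\bar w$ denote the final weights and $W$ their sum. Weights never decrease, so the second rule adds at most $W/8$ in total. Let $x_1^*,\dots,x_N^*$ be the offline picks. Each of our picks has score at most that of the corresponding offline pick. So the first rule adds at most
$$\frac1{8\Lambda}\sum_\sigma\bar w(\sigma)\sum_{t=1}^Ng_\sigma[x_t^*]\le\frac{W\cdot2\Lambda}{8\Lambda}=\frac W4.$$
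Hence $W\le1+3W/8$, and $W\le2$.

For $E\in\mathcal E$, consider $\sum_{\sigma\subseteq E}w(\sigma)(N/\Lambda)^{|\sigma|}$. This quantity starts at 1, never decreases, and is at most $2(N/\Lambda)^\ell$. As in Claim 7.1, each pick in $E$ multiplies it by at least $1+1/(8\Lambda)\ge2^{1/(8\Lambda)}$. So the load of $E$ is at most $8\Lambda(1+\ell\log(N/\Lambda))$.

For the lower bound, we iterate the tournament argument of [ANR95]. Let $h=\lfloor\log(1+N/d)\rfloor$, and take the complete $2^h$-ary tree of depth $d$. The elements are its non-root vertices, and the sets are its root-to-leaf paths. A learner that predicts the path to the deepest positive example makes at most $d$ mistakes. So the Littlestone dimension is at most $d$.

Starting at the root, hold a knockout tournament among the children of the current vertex. Each job offers two children, and the one picked by the algorithm advances. Then move to the winner and repeat. This uses $d(2^h-1)\le N$ jobs. Any remaining jobs offer an extra element that lies in no set.

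The path of winners has load $dh$, which is $\Omega(d\log N)$ when $N\ge d^2$. Picking the loser of every match gives maximum load 1, since each loser is picked once and no path contains two losers. ∎

## 10 Lower Bounds

We prove Theorem 2.3, and then complete the qualitative characterization.

### 10.1 The Construction

Set
$$L=2\lceil\log(d\log k)\rceil,\qquad r=L\Big\lfloor\frac{d\log k}{50L}\Big\rfloor,\qquad B=\Big\lfloor\frac{d^*\log k}{100}\Big\rfloor.$$
If $C$ is large enough, then the hypotheses of Theorem 2.3 give $r\ge d\log k/100$ and $B\ge d^*\log k/200$. They also give
$$L\le B,\qquad r\le2^{L/2},\qquad B\le2^r,\qquad k\le2^{\min\{r,B\}}.\tag{6}$$

**Words and Patterns.** There is a set $H\subseteq[B]^r$ of size at most $rB2^r$ that meets every product $J_1\times\dots\times J_r$ with all $|J_t|\ge B/2$. Indeed, $rB2^r$ random points miss a given product with probability at most $e^{-rB}$, and there are at most $2^{rB}$ products. A *word* is a pair $\omega=(\beta,h)\in\{0,1\}^r\times H$.

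Divide $[r]$ into consecutive *blocks* of length $L$. A *pattern* is a triple $(t,p,J)$, where:

- $t\in[r]$;
- $p$ assigns bits to the positions from the start of the block of $t$ through $t$;
- $J\subseteq[B]$ and $|J|\ge B/2$.

The word $(\beta,h)$ *matches* $p$ if $\beta$ agrees with $p$ on these positions. It *fits* the pattern if also $h_t\in J$. By (6), there are at most $2^{3B}$ patterns.

**The Set System.** The domain contains $2^{6B}$ *copies* of each pattern. For each word $\omega$, there are $k$ sets $E_{\omega,1},\dots,E_{\omega,k}$. Each copy of each pattern that $\omega$ fits is placed in exactly one of these $k$ sets. All these choices are uniform and independent. By (6), the numbers of sets and elements satisfy
$$m\le 4^rrBk\le2^{5r}\le k^{d/10},\qquad n\le2^{9B}\le k^{d^*/10}.$$

**Lemma 10.1.** *With positive probability, all of the following hold.*

1. *$\mathrm{Ldim}(\mathcal E)\le d$ and $\mathrm{Ldim}(\mathcal E^*)\le d^*$.*
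2. *No collection of fewer than $Bk/4$ sets, with at most $k/2$ sets from each word, covers all copies of a pattern.*
3. *No set contains more than a $2/k$ fraction of the copies of a pattern.*

*Proof.* Put $s=\lfloor d^*/2\rfloor$ and $s'=\lfloor d/2\rfloor$. Fix $s$ distinct sets and $s'$ distinct elements. The probability that all these sets contain all these elements is at most $k^{-ss'}$. (It is zero if two of the sets come from the same word.) Since $m\le k^{s'/3}$ and $n\le k^{s/3}$, the expected number of such configurations is at most
$$m^sn^{s'}k^{-ss'}\le k^{-ss'/3}\le1/4.$$

Suppose that there are none. In a shattered tree of depth $s'+\lceil\log s\rceil$, turning right $s'$ times would give $s'$ distinct elements contained in at least $s$ distinct sets. So $\mathrm{Ldim}(\mathcal E)<s'+\lceil\log s\rceil\le d$. The same argument gives $\mathrm{Ldim}(\mathcal E^*)<s+\lceil\log s'\rceil\le d^*$.

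For the second property, fix a pattern and a collection with $s_\omega\le k/2$ sets from each word $\omega$. We have $1-z\ge4^{-z}$ for $z\in[0,1/2]$. So each copy is uncovered, independently, with probability at least
$$\prod_\omega(1-s_\omega/k)\ge4^{-B/4}.$$
All copies are thus covered with probability at most $\exp(-2^{5B})$. By (6), the number of choices of a pattern and a collection is at most $2^{3B}(m+1)^{Bk/4}\le\exp(2^{4B})$. The second property therefore fails with probability at most $1/4$.

By the Chernoff bound, the third property fails with probability at most $2^{3B}m\exp(-2^{6B}/(3k))\le1/4$. ∎

### 10.2 Proof of Theorem 2.3

Fix a system as in Lemma 10.1. Let $\theta=Bk/4$ in the integral case and $\theta=k/2$ in the fractional case.

The adversary plays phases $t=1,\dots,r$ and keeps a string $p$, which is reset to the empty string at the start of each block. The *stock* of $p$ is the total purchased amount of sets whose words match $p$. At the start of phase $t$, the adversary extends $p$ by the bit $\beta_t$ that gives the smaller stock. It then makes requests for as long as the stock is below $\theta$.

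**Requests in the Integral Case.** Call a word *heavy* if more than $k/2$ of its sets have been bought. Let $J$ be obtained from $[B]$ by removing $h_t$ for every heavy word $(\beta,h)$ that matches $p$. There are fewer than $B/2$ such words, so $(t,p,J)$ is a pattern.

The purchased sets whose words fit this pattern number fewer than $Bk/4$, with at most $k/2$ from each word. Other sets contain no copy of the pattern. By the second property, some copy is uncovered, and the adversary requests it.

**Requests in the Fractional Case.** Take $J=[B]$. By the third property, the average coverage of a copy of $(t,p,J)$ is less than $(2/k)\theta=1$. The adversary requests a copy with coverage below 1.

In both cases no element is requested twice, so every phase ends.

**The Optimum.** Within a phase, $J$ can only shrink. Let $J_t$ be the last one used in phase $t$, or $[B]$ if the phase has no request. Choose $h\in H\cap(J_1\times\dots\times J_r)$. The word $((\beta_1,\dots,\beta_r),h)$ fits every pattern that was used. Its $k$ sets cover all the requests.

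**The Payment.** Let $P$ be the algorithm's total payment. Fix a block. Let $P_j$ be the payment in its $j$-th phase, and let $Y_j\ge\theta$ be the stock at the end of that phase. Let $Y_0\le P$ be the stock of the empty string at the start of the block. The choice of bits gives $Y_j\le Y_{j-1}/2+P_j$, so
$$\theta\le Y_j\le2^{-j}P+\sum_{i=1}^j2^{i-j}P_i.$$
Summing over $L/2<j\le L$ gives
$$\frac{L\theta}2\le2^{-L/2}P+2\sum_{i=1}^LP_i.$$
Now sum over the $r/L$ blocks and use $r\le2^{L/2}$. We obtain $r\theta/2\le3P$. Thus $P\ge r\theta/6$. This is $\Omega(k\,d\,d^*\log^2k)$ in the integral case and $\Omega(kd\log k)$ in the fractional case. ∎

### 10.3 Proof of Theorem 2.1

Statement 3 clearly implies statement 2.

*Statement 1 implies statement 3.* Consider a ladder of $\mathrm{sep}(\mathcal E)$, given by pairs $(x_i,x_i')$ and sets $E_j\in\mathcal E$. For $i\le j$, we have $x_i\in E_j$ and $x_i'\notin E_j$. For $i>j$, we have $x_i\notin E_j$ or $x_i'\in E_j$.

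If the ladder is long enough, Ramsey's theorem gives $\tau$ indices on which one of the two alternatives always holds. The first alternative gives a ladder of $\mathcal E$ of length $\tau$. The second gives one of length $\tau-1$, after reversing the order and shifting by one.

By Fact 5.2, the ladders of $\mathcal E$ are bounded, and hence so are those of $\mathrm{sep}(\mathcal E)$ and of its dual. Both therefore have finite Littlestone dimension. These dimensions bound the corresponding ones for every $\mathrm{sep}(\mathcal F)$, so Theorem 2.2 applies.

*Statement 2 implies statement 1.* Suppose that the dimension is infinite. For any $r$, take a ladder of length $2^r+1$ and let $\mathcal F=\{E_1,\dots,E_{2^r}\}$. The request $(x_a,x_{b+1})$ is served by exactly the sets $E_j$ with $a\le j\le b$. So every interval of indices can be requested.

Request the whole interval. Then, $r$ times, pass to the half that contains fewer purchases and request it. Let $P_i$ be the payment for request $i$, and let $Y_i\ge1$ be the number of purchases in its interval after it is served. Then $Y_0=P_0$ and $Y_i\le Y_{i-1}/2+P_i$, so $r+1\le2\sum_iP_i$. The intervals are nested, so $\mathrm{OPT}=1$. Thus $\rho(1)\ge(r+1)/2$ for every $r$, which is impossible. ∎
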